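# A Short Proof of Exponential Regulation for Delay-Adaptive Boundary Control of 2×2 Hyperbolic PDE-ODE Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Wang and Diagne on exponential regulation of a $2\times2$ linear hyperbolic PDE-ODE system with an unknown constant input delay. We keep their controller, trigger and identifier. We also keep their standing assumptions: a controllable ODE, a bound on the boundary reflections, known bounds on the delay, measured plant and actuator states, and an initially zero actuator state. The three-step backstepping controller is shown to be a predictor. Consequently, the plant receives exactly the delay-free stabilizing feedback except on two time intervals of bounded length, and no Lyapunov functional is needed. The same argument covers every initial estimate within the delay bounds and gives an overshoot constant independent of the initial state. Zeno behavior is excluded, and the delay is identified in finite time unless the control is identically zero.

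## I. Introduction

### A. Backstepping for hyperbolic PDE-ODE systems

A Volterra transformation removes the in-domain coupling from a pair of counter-convecting transport equations attached to an ODE [2]. The resulting target system can be solved along characteristics. This classical reduction to a difference equation is used, for example, in the delay-robustness analysis of [3].

### B. Compensation of known and unknown delays

A known input delay can be compensated by applying a stabilizing feedback to a prediction of the state [4], [5]. For ODE plants, Krstic and Smyshlyaev [6] recovered this predictor by backstepping. Feng [7] treats predictor feedback for regular linear systems without Lyapunov functionals, and [8] gives explicit predictors for difference equations.

The regulation-triggered batch least-squares identifier is due to Karafyllis, Krstic and Kontorinaki [9], [10]. Karafyllis, Krstic and Chrysafi [11] applied it to a reaction-diffusion equation and obtained an overshoot independent of the initial state. We borrow two ideas from [9]–[11]. One is that a crude growth bound suffices during a transient of bounded length. The other is that a parameter which the data do not reveal need not obstruct regulation.

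Wang and Diagne [1] used this identifier for the input delay of a hyperbolic PDE-ODE system. Their main theorem [1, Theorem 2] gives exponential regulation when the initial estimate belongs to the set $\mathcal D$ of estimates for which the control is not identically zero. Their proof uses a Lyapunov functional with four tuned parameters, norm equivalences through three transformations, six lemmas on the identifier and trigger, and a perturbed Lyapunov estimate. All comparisons and equation numbers below refer to the arXiv text of [1].

### C. Contributions

Under the standing assumptions of [1], recalled in Section II, we obtain the following.

- We prove [1, Theorem 2] from one identity: the controller designed for a delay $\ell$ is the delay-free feedback applied to the state predicted $\ell$ time units ahead. Only definitions are taken from [1].
- The prediction is exact once the delay has been identified. It is also exact, even for a wrong $\ell$, as long as the control has been zero. One decay estimate therefore handles both phases.
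- As a result, the hypothesis $\hat D(0)\in\mathcal D$ is not needed. The overshoot constant, which in [1] grows exponentially with the identification time, becomes independent of the initial data.

### D. Organization

Section II describes the plant. Section III proves the delay-free decay estimate and the predictor identity. Section IV recalls the adaptive scheme and proves that it is well posed. Section V proves the theorem, and Section VI concludes.

### E. Notation

- We write $v[t]=v(\cdot,t)$, and $\|\cdot\|$ is the norm of $L^2(0,1)$.
- The plant state $Y=(z,w,X)$ lies in $\mathcal H=L^2(0,1)^2\times\mathbb R^m$, with $\|Y\|^2=\|z\|^2+\|w\|^2+|X|^2$.
- The letter $c$ denotes positive constants that depend only on the coefficients of (1)–(3) and on $K,\sigma,T,\underline D,\overline D$ introduced below. They never depend on the initial state, the true delay or its estimate.

## II. Problem Formulation

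The plant, with boundary input $r$, is

$$\dot X(t)=AX(t)+Bw(0,t),\tag{1}$$

$$z_t=-q_1z_x+d_1z+d_2w,\qquad w_t=q_2w_x+d_3z+d_4w,\tag{2}$$

$$z(0,t)=CX(t)-pw(0,t),\qquad w(1,t)=qz(1,t)+c_0r(t),\tag{3}$$

for $x\in[0,1]$ and $t\ge0$. The coefficients are known constants, with $q_1,q_2>0$, $p\ne0$ and $c_0\ne0$. The control $U$ reaches the plant after an unknown delay $D$:

$$r(t)=U(t-D),\qquad v(x,t)=U(t-Dx),\qquad U(t)=0\ \text{ for }t<0.\tag{4}$$

The actuator state $v$ thus satisfies $Dv_t=-v_x$ and $v[0]=0$. Both $Y$ and $v$ are measured.

**Assumption 1.** $(A,B)$ is a controllable pair.

**Assumption 2.** $|pq|\,e^{\max\{2d_4/q_2,\;2d_1/q_1\}}\le1/\sqrt2$.

**Assumption 3.** $D\in[\underline D,\overline D]$ for known constants $0<\underline D\le\overline D$.

We use the standard $L^2$ theory of the open-loop plant (cf. [12, Appendix A]). For $Y(0)\in\mathcal H$ and $r\in L^2_{\rm loc}$, system (1)–(3) has a unique weak solution $Y\in C([0,\infty);\mathcal H)$. Its boundary traces are in $L^2_{\rm loc}$, and for each $\theta>0$,

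$$\|Y(t)\|^2\le c_\theta\Big(\|Y(s)\|^2+\int_s^tr^2\Big),\qquad 0\le t-s\le\theta.\tag{5}$$

Indeed, regard the terms with $d_1,\dots,d_4$ as given sources. On a time step shorter than $\min\{1/q_1,1/q_2\}$, the characteristics give in turn the outgoing traces, $X$, the incoming traces, and $(z,w)$. The sources are bounded operators of the state, so Picard iteration restores them.

The quantity to be regulated is

$$\Omega(t)=\|Y(t)\|^2+\|v[t]\|^2.\tag{6}$$

## III. Nominal Delay-Compensated Control

### A. First step: the delay-free feedback

Choose $K$ so that $A_{\rm m}=A+BK^T$ is Hurwitz. As in [1], we start from the backstepping transformation of [2],

$$\binom{\alpha}{\beta}(x)=\binom zw(x)-\int_0^xN(x,y)\binom zw(y)\,dy-\Gamma(x)X.\tag{7}$$

Its $C^1$ kernels do not involve the delay and are recalled in the Appendix. Since (7) is a Volterra transformation of the second kind, $Y\mapsto(\alpha,\beta,X)$ is boundedly invertible on $\mathcal H$. It takes (1)–(3) to

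$$\dot X=A_{\rm m}X+B\beta(0,t),\qquad \alpha_t=-q_1\alpha_x+d_1\alpha,\qquad \beta_t=q_2\beta_x+d_4\beta,\tag{8}$$

$$\alpha(0,t)=-p\beta(0,t),\qquad \beta(1,t)=q\alpha(1,t)+c_0\varepsilon(t).\tag{9}$$

Here $\varepsilon(t)=r(t)-FY(t)$, and $F$ is the bounded functional

$$FY=\frac1{c_0}\,(-q,\ 1)\Big[\int_0^1N(1,y)\binom zw(y)\,dy+\Gamma(1)X\Big].\tag{10}$$

Put $\tau=1/q_1+1/q_2$ and $\rho=-pq\,e^{d_1/q_1+d_4/q_2}$. Assumption 2 gives $|\rho|\le1/\sqrt2$, so we can fix $\sigma>0$ such that

$$|\rho|e^{\sigma\tau}<1\quad\text{and}\quad A_{\rm m}+\sigma I\ \text{ is Hurwitz}.\tag{11}$$

**Lemma 1 (Delay-free decay).** *If a solution of (1)–(3) satisfies $r=FY$ on $[s,t]$, then $\|Y(t)\|\le ce^{-\sigma(t-s)}\|Y(s)\|$.*

*Proof.* It suffices to take $s=0$ and estimate the solution of (8), (9) with $\varepsilon\equiv0$. In time $\tau$, a characteristic crosses the domain once in each direction, is reflected once at each end, and returns to its starting point. Hence

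$$(\alpha,\beta)(x,t+\tau)=\rho\,(\alpha,\beta)(x,t).$$

For $0\le t\le\tau$, the profiles $\alpha[t],\beta[t]$ and the trace $\beta(0,\cdot)$ consist of shifted and rescaled pieces of $\alpha[0],\beta[0]$, multiplied by bounded factors. Their $L^2$ norms are therefore at most $c\|Y(0)\|$. By (11),

$$\sup_{t\ge0}e^{\sigma t}\big(\|\alpha[t]\|+\|\beta[t]\|\big)+\Big(\int_0^\infty e^{2\sigma t}\beta(0,t)^2dt\Big)^{1/2}\le c\|Y(0)\|.$$

The function $e^{\sigma t}X(t)$ solves an ODE with the Hurwitz matrix $A_{\rm m}+\sigma I$ and the $L^2$ forcing $Be^{\sigma t}\beta(0,t)$. By variation of constants and the Cauchy–Schwarz inequality, it too is bounded by $c\|Y(0)\|$. Inverting (7) finishes the proof. $\square$

### B. Second and third steps: a predictor

We recall the controller of [1] for a design delay $\ell>0$. Let

$$L(x)Y=\int_0^1K_1(x,y)\alpha(y)\,dy+\int_0^1K_2(x,y)\beta(y)\,dy+\eta(x)X,\tag{12}$$

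where the kernels are prescribed at $x=1$ by $L(1)=-F$ and satisfy

$$\tfrac1\ell K_{1x}+q_1K_{1y}=-d_1K_1,\qquad \tfrac1\ell K_{2x}-q_2K_{2y}=-d_4K_2,\qquad \tfrac1\ell\eta'=-\eta A_{\rm m},\tag{13}$$

$$q_1K_1(x,1)=qq_2K_2(x,1),\qquad q_1pK_1(x,0)+q_2K_2(x,0)=\eta(x)B.\tag{14}$$

Solving for $\eta$ and following the characteristics from $x=1$ through finitely many reflections gives a unique bounded, piecewise continuous solution.

Set $R(x,y)=-\ell q_2c_0K_2(x-y+1,1)$. For $Y\in\mathcal H$ and $v\in L^2(0,1)$, let $\hat u\in L^2(0,1)$ be the unique solution of the Volterra equation

$$\hat u(x)+\int_x^1R(x,y)\hat u(y)\,dy=v(x)+L(x)Y.\tag{15}$$

The control law is

$$\kappa_\ell(Y,v)=-L(0)Y+\int_0^1R(0,y)\hat u(y)\,dy.\tag{16}$$

This is the defining formula [1, (31)], and the gains $M_1,\dots,M_4$ in [1, (48)] are its expansion in $z,w,v,X$. (The expansion is also printed in [1, (33)], with the signs of $M_1,M_2$ reversed. We follow (31) and (48).)

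**Lemma 2 (Predictor identity).** *Let $Y$ solve (1)–(3) on $[0,\ell]$ with the input $r(s)=v(1-s/\ell)$, where $v\in L^2(0,1)$. Then*

$$\kappa_\ell(Y(0),v)=FY(\ell).$$

*Proof.* Fix $x\in[0,1]$ and put $\xi=x+s/\ell$ for $0\le s\le\ell(1-x)$. By (8) and (13), the products $K_1(\xi,y)\alpha(y,s)$ and $K_2(\xi,y)\beta(y,s)$ are constant along the lines $dy/ds=q_1$ and $dy/ds=-q_2$, respectively. Their integrals over $y$ are therefore absolutely continuous in $s$ and change only by boundary flux. For almost every $s$,

$$\frac d{ds}L(\xi)Y(s)=\Big[q_2K_2\beta-q_1K_1\alpha\Big]_{y=0}^{y=1}+\eta(\xi)B\beta(0,s)=q_2c_0K_2(\xi,1)\,\varepsilon(s),$$

where the last equality uses (9) and (14). Integrate over $[0,\ell(1-x)]$, substitute $s=\ell(1-y)$, and use $L(1)=-F$:

$$FY(\ell(1-x))=-L(x)Y(0)+\int_x^1R(x,y)\,\varepsilon(\ell(1-y))\,dy.\tag{17}$$

The left side equals $v(x)-\varepsilon(\ell(1-x))$ for almost every $x$. So $\varepsilon(\ell(1-\cdot))$ solves (15) and must be $\hat u$. Equation (17) at $x=0$ is now the assertion. $\square$

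In particular, (5) gives

$$\kappa_\ell(Y,v)^2\le c\big(\|Y\|^2+\|v\|^2\big)\qquad\text{for all }\ell\in[\underline D,\overline D].\tag{18}$$

## IV. Delay-Adaptive Controller

The scheme of [1] starts from $t_0=0$ and $\hat D(0)\in[\underline D,\overline D]$, and applies

$$U(t)=\kappa_{\hat D(t)}(Y(t),v[t]),\qquad \hat D(t)=\hat D(t_i),\qquad t\in[t_i,t_{i+1}).\tag{19}$$

### A. Triggering mechanism

Fix $a,T>0$. If $\Omega(t_i)=0$, then $t_{i+1}=t_i+T$. Otherwise,

$$t_{i+1}=\min\Big\{t_i+T,\ \inf\{t>t_i:\Omega(t)=(1+a)\hat\Upsilon(\hat D(t_i))\,\Omega(t_i)\}\Big\},\tag{20}$$

with $\inf\emptyset=\infty$. We allow any function $\hat\Upsilon:[\underline D,\overline D]\to[1,\infty)$. This includes the choice in [1, (47)], which is a ratio of upper to lower norm-equivalence constants.

### B. Least-squares identifier

Fix an integer $\tilde N\ge1$ and let $\mu_{i+1}=\min\{t_j:j\le i,\ t_j\ge t_{i+1}-\tilde NT\}$. Since $t_{i+1}-t_i\le T$, we have $\mu_{i+1}\le t_i$. For $n\ge1$, put

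$$f_n(t)=\pi n\int_0^t\!\!\int_0^1\cos(\pi nx)v(x,s)\,dx\,ds,\qquad g_n(t)=\int_0^1\sin(\pi nx)v(x,t)\,dx.$$

With $H_n=\int_{\mu_{i+1}}^{t_{i+1}}f_ng_n\,dt$ and $G_n=\int_{\mu_{i+1}}^{t_{i+1}}g_n^2\,dt$, the update is

$$\hat D(t_{i+1})=\operatorname{argmin}\big\{|\ell-\hat D(t_i)|^2:\ \ell\in[\underline D,\overline D],\ H_n=G_n\ell\ \text{ for all }n\big\}.\tag{21}$$

Testing $Dv_t=-v_x$ against $\sin(\pi nx)$ and using $v[0]=0$ gives $f_n=Dg_n$. The constraints in (21) thus read $G_n(\ell-D)=0$. By Parseval's identity, $\sum_nG_n=\frac12\int_{\mu_{i+1}}^{t_{i+1}}\|v[t]\|^2dt$. Therefore

$$\hat D(t_{i+1})=\begin{cases}D,&\text{if }\int_{\mu_{i+1}}^{t_{i+1}}\|v[t]\|^2dt>0,\\[2pt] \hat D(t_i),&\text{otherwise.}\end{cases}\tag{22}$$

**Proposition 1 (Existence and bounded growth).** *For every $Y(0)\in\mathcal H$ and $\hat D(0)\in[\underline D,\overline D]$, the closed loop (1)–(4), (19)–(21) has a unique solution $(Y,v)\in C([0,\infty);\mathcal H\times L^2(0,1))$. Moreover, $t_i\to\infty$ and*

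$$\Omega(t)\le c\,\Omega(s)\qquad\text{whenever }0\le s\le t\le s+T+\overline D.\tag{23}$$

*Proof.* For any $U\in L^2_{\rm loc}$ we have $D\|v[t]\|^2=\int_{t-D}^tU^2$. So both $D\|v[t]\|^2$ and $\int_s^tr^2$ are at most $D\|v[s]\|^2+\int_s^tU^2$, and (5) yields

$$\Omega(t)\le c\Big(\Omega(s)+\int_s^tU^2\Big),\qquad 0\le t-s\le T+\overline D.\tag{24}$$

Given the solution up to $t_i$, consider the affine map $U\mapsto\kappa_{\hat D(t_i)}(Y(\cdot),v[\cdot])$ on $C([t_i,t_i+T])$. By (18) and (24), the squared difference of the images of $U_1$ and $U_2$ at time $t$ is at most $c\int_{t_i}^t(U_1-U_2)^2$. A power of this map is thus a contraction, and the map has a unique fixed point. Continuity of $\Omega$ gives $t_{i+1}>t_i$, and (22) gives the next estimate.

This defines a unique solution on $[0,\sup_it_i)$. There $U^2\le c\,\Omega$ by (18), so (24) and Gronwall's inequality give (23).

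Suppose $\sup_it_i<\infty$. Then $\Omega$ is bounded, by (23). But $t_{i+1}-t_i<T$ for all large $i$, so (20) forces $\Omega(t_{i+1})\ge(1+a)\Omega(t_i)>0$ for all large $i$. This is a contradiction. $\square$

## V. Main Result

Define the time at which the control starts to act:

$$t_*=\inf\{t\ge0:U(t)\ne0\}\in[0,\infty].$$

**Lemma 3 (Evolution of the estimate).** *For $t\le t_*$ we have $v[t]=0$ and $\hat D(t)=\hat D(0)$. If $t_*<\infty$ and $t_f$ is the first triggering time greater than $t_*$, then $t_f\le t_*+T$ and $\hat D(t)=D$ for all $t\ge t_f$.*

*Proof.* The first claim follows from (4) and (22). Let $t_*<\infty$. Then $\mu_f\le t_{f-1}\le t_*<t_f\le t_{f-1}+T$. The control (19) is right-continuous, so it is not almost everywhere zero on any interval $(t_*,t)$. Hence $v[t]\ne0$ for $t_*<t<t_*+D$, and (22) gives $\hat D(t_f)=D$. Both alternatives in (22) preserve this value. $\square$

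**Theorem 1.** *Let Assumptions 1–3 hold, and let $\sigma>0$ satisfy (11). There is a constant $M$, depending only on the coefficients of (1)–(3) and on $K,\sigma,T,\underline D,\overline D$, with the following property. For all $z[0],w[0]\in L^2(0,1)$, $X(0)\in\mathbb R^m$ and $\hat D(0)\in[\underline D,\overline D]$, the closed loop (1)–(4), (19)–(21) has a unique global solution, has no Zeno behavior, and satisfies*

$$\Omega(t)\le M\,\Omega(0)\,e^{-2\sigma t},\qquad t\ge0.\tag{25}$$

*If $U$ is not identically zero, then also $\hat D(t)=D$ for all $t\ge t_*+T$.*

*Proof.* By Proposition 1 and Lemma 3, only (25) remains. Put $W(t)=e^{2\sigma t}\Omega(t)$, $s_0=\min\{\hat D(0),t_*\}$ and $s_1=t_*+T+D$. Divide the time axis into

$$I_1=[0,s_0],\qquad I_2=[s_0,t_*],\qquad I_3=[t_*,s_1],\qquad I_4=[s_1,\infty).$$

If $t_*=\infty$, only $I_1$ and $I_2=[s_0,\infty)$ occur. We show that on each interval, $W$ is at most $c$ times its value at the left endpoint. Taking $c\ge1$, we then obtain (25) with $M=c^4$.

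*Intervals $I_1$ and $I_3$.* Their lengths are at most $T+\overline D$, so (23) applies.

*Interval $I_2$.* We may assume that $I_2$ is not a single point, so that $s_0=\hat D(0)$. Let $t\in I_2$. At time $t-s_0<t_*$, the estimate is $s_0$ and the actuator state is zero. By Lemma 2, $U(t-s_0)$ is $F$ applied to the state reached from $Y(t-s_0)$ after $s_0$ time units of zero input. That state is $Y(t)$, because the true input $r$ vanishes on $[0,t]$. Hence

$$FY(t)=U(t-s_0)=0=r(t),\qquad t\in I_2.$$

Lemma 1 gives the required bound, since $v[t]=0$ on $I_2$.

*Interval $I_4$.* For $t\ge t_*+T$ the estimate is $D$, and $v(1-s/D,t)=r(t+s)$ for $0\le s\le D$ by (4). Lemma 2 gives $U(t)=FY(t+D)$. Hence

$$r(t)=FY(t),\qquad v(x,t)=FY\big(t+D(1-x)\big),\qquad t\in I_4.$$

By the first equality and Lemma 1, $\|Y(t)\|\le ce^{-\sigma(t-s_1)}\|Y(s_1)\|$ on $I_4$. By the second, $\|v[t]\|$ obeys a bound of the same form. $\square$

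**Remark 1 (Comparison with [1]).** Restricting Theorem 1 to $\hat D(0)\in\mathcal D$ gives [1, Theorem 2]. The specific rate $\lambda_1$ obtained there is also covered, because $\sigma=\lambda_1/2$ satisfies (11). Indeed, in the notation of [1, (37), (46)], we have $\lambda_1\tau\le2\delta-2d_1/q_1-2d_4/q_2$, so $\rho^2e^{\lambda_1\tau}\le p^2q^2e^{2\delta}<1/2$. Also $\lambda_1P_1<Q_1$, where $A_{\rm m}^TP_1+P_1A_{\rm m}=-Q_1$, so $A_{\rm m}+\frac{\lambda_1}2I$ is Hurwitz. The auxiliary minimum dwell time of [1, Lemma 4] is neither used nor claimed here, since Proposition 1 excludes Zeno behavior directly.

**Remark 2 (The case $U\equiv0$).** This case can occur with a nonzero initial state, even when $A$ is unstable. Take $d_3=q=0$, $w[0]=0$, $X(0)=0$ and $z[0]\ne0$. The lower-left entry of $N$ then solves a homogeneous transport equation with zero data, so $F$ does not involve $z$. Under zero input, $w$ and $X$ stay zero. By Lemma 2 and uniqueness, $U\equiv0$ for every $\hat D(0)$. For these data the set $\mathcal D$ is empty and the estimate never changes, but (25) still holds.

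## VI. Conclusion and Future Work

Under the delay-adaptive controller of [1], the plant follows the delay-free closed loop outside two intervals whose total length is at most $T+2\overline D$. Exponential regulation, uniform in the initial data, follows from one decay estimate and one growth estimate. The argument relies on exact measurement of the plant and actuator states. Measurement noise and output feedback would require further analysis.

## Appendix: Kernels of the First Transformation

Let

$$\Lambda=\begin{pmatrix}q_1&0\\0&-q_2\end{pmatrix},\qquad \Sigma=\begin{pmatrix}d_1&d_2\\d_3&d_4\end{pmatrix},\qquad \Sigma_0=\begin{pmatrix}d_1&0\\0&d_4\end{pmatrix}.$$

On $0\le y\le x\le1$, the $2\times2$ kernel $N$ and the $2\times m$ kernel $\Gamma$ solve

$$\Lambda N_x+N_y\Lambda=\Sigma_0N-N\Sigma,\qquad \Lambda\Gamma'=\Sigma_0\Gamma-\Gamma A-q_1N(x,0)\binom10C,$$

$$\Lambda N(x,x)-N(x,x)\Lambda=\Sigma-\Sigma_0,\qquad N(x,0)\binom{q_1p}{q_2}=\Gamma(x)B,\qquad \Gamma(0)=\binom{C-pK^T}{K^T}.$$

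These are the first-step kernel equations of [1] in matrix form. Differentiating (7) and integrating by parts gives (8) for classical solutions, and evaluating (7) at $x=0,1$ gives (9). Weak solutions follow by density.

For solvability, [1] cites [2, Theorem 4.1]. With constant coefficients, the usual successive approximation argument is short. Integrate $\Gamma$ from $x=0$, and integrate the off-diagonal entries of $N$ along characteristics from $y=x$. Insert the results in the condition at $y=0$. Since $p\ne0$, this determines the diagonal entries there, and these are then integrated from $y=0$. Because $x$ increases along every characteristic, the resulting integral system is of Volterra type in $x$, with constant data. The $n$th term of its Neumann series is a polynomial of degree at most $n$, bounded by $c^{n+1}/n!$. By Markov's inequality for derivatives of polynomials, the series converges in $C^1$ to the unique solution.

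## References

[1] J. Wang and M. Diagne, "Delay-adaptive boundary control of coupled hyperbolic PDE-ODE cascade systems," arXiv:2301.12372, 2023. Journal version: *IEEE Trans. Autom. Control*, pp. 8156–8171, 2024.

[2] F. Di Meglio, F. Bribiesca Argomedo, L. Hu, and M. Krstic, "Stabilization of coupled linear heterodirectional hyperbolic PDE–ODE systems," *Automatica*, vol. 87, 2018.

[3] J. Auriol, U. J. F. Aarsnes, P. Martin, and F. Di Meglio, "Delay-robust control design for two heterodirectional linear coupled hyperbolic PDEs," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[4] A. Z. Manitius and A. W. Olbrot, "Finite spectrum assignment problem for systems with delays," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[5] Z. Artstein, "Linear systems with delayed controls: A reduction," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[6] M. Krstic and A. Smyshlyaev, "Backstepping boundary control for first-order hyperbolic PDEs and application to systems with actuator and sensor delays," *Syst. Control Lett.*, vol. 57, pp. 750–758, 2008.

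[7] H. Feng, "Delay compensation for regular linear systems," arXiv:2009.02046, 2020.

[8] J. Auriol, S. Kong, and D. Bresch-Pietri, "Explicit prediction-based control for linear difference equations with distributed delays," *IEEE Control Syst. Lett.*, 2022.

[9] I. Karafyllis and M. Krstic, "Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification," Parts I and II, arXiv:1609.03016 and arXiv:1609.03017, 2016.

[10] I. Karafyllis, M. Kontorinaki, and M. Krstic, "Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters," arXiv:1811.10833, 2018.

[11] I. Karafyllis, M. Krstic, and K. Chrysafi, "Adaptive boundary control of constant-parameter reaction-diffusion PDEs using regulation-triggered finite-time identification," arXiv:1805.08404, 2018.

[12] G. Bastin and J.-M. Coron, *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser, 2016.
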